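# A sampling ball of optimal order for Lennard-Jones clusters in difference coordinates, and a cube-root law under positive surface energy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao proved that the global minimizers of the $N$-atom Lennard-Jones problem lie in a ball of radius $(N-1)^{3/2}$, and used this ball as the sampling space of a random search. We show that, after renumbering the atoms and passing to differences of consecutive positions, every local minimizer lies in a ball of radius $2.551(N-1)^{1/2}$. The change of variables preserves volume, and the radius is optimal in these variables within a factor of 4. The volume of the sampling space thus falls from $e^{\Theta(N\log N)}$ to $e^{O(N)}$.

In the original variables we prove the radius $O(N^{5/6})$ and the diameter $O(N^{1/3})$, both of optimal order, under one hypothesis on the optimal values: that the surface energy is positive. This hypothesis is not proved here. Without it, we obtain these two orders for approximate minimizers only.

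**Key words.** global optimization, Lennard-Jones cluster, sampling space, diameter, surface energy.

## 1 Introduction

The Lennard-Jones cluster problem is

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{1\le i<j\le N}h(\|x_i-x_j\|),\qquad h(z)=z^{-12}-2z^{-6}, \tag{1}$$

where $N\ge2$, $x_j\in\mathbb R^3$, $x_1=0$ and $n=3(N-1)$. All norms are Euclidean. A search for the solution needs a region that is known to contain it. Liao [8, Proposition 3.1] proved that global minimizers exist and satisfy

$$\|x_{opt}\|\le (N-1)^{3/2}. \tag{2}$$

The bounds in [8] on the expected number of iterations of a random search depend on the volume of this ball.

Later work has bounded the diameter of an optimal cluster. Kuznetsov and Sahinidis [6] did so with a layer argument. Lecomte [7] refined their bound and showed that it is $N-\Theta(\sqrt N)$. These results leave the exponent in (2) unchanged. The ball then has volume $e^{3N\log N+O(N)}$, which remains superexponential after division by the $N!$ numberings of the atoms.

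The diameter is expected to have order $N^{1/3}$. We call this the cube-root law. It would reduce the volume per numbering to $e^{O(N)}$, and it would answer for (1) the question of Blanc and Lewin [3, section 1.4] on the formation of a macroscopic object. For short-range potentials in the plane, such a macroscopic limit was obtained by Au Yeung, Friesecke and Schmidt [1].

We improve (2) in two ways. First, we reach the volume $e^{O(N)}$ without the cube-root law. Every local minimizer is connected by short bonds, so its atoms can be listed with consecutive ones close together. In the variables $y_j=x_{j+1}-x_j$ this replaces the exponent $3/2$ by the optimal exponent $1/2$.

Second, we reduce the cube-root law to a statement about the optimal values $E(m)$ alone. Put $\sigma=-\lim E(m)/m$. If $E(m)\ge-\sigma m+\gamma m^{2/3}$ for some $\gamma>0$ and all $m$, then (2) holds, up to a constant factor, with the optimal exponent $5/6$. Nothing is assumed about the arrangement of the atoms. We do not prove this inequality for $E(m)$, so we obtain no new unconditional exponent for the diameter of exact minimizers.

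Section 2 gives the new ball and the resulting iteration bound. Section 3 treats the original variables, and section 4 contains some remarks and an open problem.

## 2 The sampling ball

We use two results of Yuhjtman [10, Corollary 3.3 and Theorem 5.1]. In a global minimizer all distances between atoms exceed $0.684$. Every cluster of $m$ atoms has energy at least $-14.316\,m$.

Let $r_*=(11/5)^{1/6}<1.141$, and call two atoms *bonded* if their distance is at most $r_*$. The next proof is Earnshaw's classical argument. The sign change of the Laplacian at $r_*$ is noted in [10, Observation 2.2].

**Proposition 2.1** *The bond graph of any local minimizer of (1) is connected.*

**Proof.** Suppose that the atoms split into nonempty sets $P$ and $Q$, with $x_1\in P$ and no bond between them. Translating $Q$ by $v$ changes only the part

$$g(v)=\sum_{p\in P,\ q\in Q}h(\|q+v-p\|)$$

of the energy. Hence $g$ has a local minimum at $0$, and $\Delta g(0)\ge0$. But in $\mathbb R^3$

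$$\Delta\, h(\|v\|)=132\|v\|^{-14}-60\|v\|^{-8},$$

which is negative for $\|v\|>r_*$. So $\Delta g(0)<0$, a contradiction. □

Define $T:\mathbb R^n\to\mathbb R^n$ by $(Tx)_j=x_{j+1}-x_j$ for $1\le j\le N-1$. The matrix of $T$ is triangular with unit diagonal, so $T$ preserves volume. Also $\|T\|\le2$. Whenever the atoms are renumbered, we translate the cluster so that $x_1=0$ again.

**Proposition 2.2** *The atoms of any local minimizer $x$ of (1) can be numbered so that*

$$\|Tx\|\le R:=r_*\sqrt{5(N-1)}<2.551\sqrt{N-1}. \tag{3}$$

*For a global minimizer, every numbering has $\|Tx\|>0.684\sqrt{N-1}$.*

**Proof.** We use the standard traversal which shows that the cube of a tree has a Hamiltonian path, a fact due to Sekanina [9] and Karaganis [5].

Choose a rooted spanning tree of the bond graph. A depth-first tour crosses each edge twice and visits vertices at times $0,1,\dots,2(N-1)$. The depth of the current vertex has the parity of the time. List each vertex of even depth at its first visit, and each vertex of odd depth at its last visit. The root is listed at time $\tau_0=0$.

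At time $2j-1$ the tour is at a vertex of odd depth. If the next step goes up, this vertex is listed at time $2j-1$ and nothing is listed at time $2j$. If the next step goes down, nothing is listed at time $2j-1$ and a child is listed at time $2j$. Thus the listing times satisfy $\tau_j\in\{2j-1,2j\}$ for $1\le j\le N-1$.

Number the atoms in the order listed and put $d_j=\tau_j-\tau_{j-1}$. Then

$$\|x_{j+1}-x_j\|\le r_*d_j,\qquad 1\le d_j\le3,\qquad \sum_jd_j\le2(N-1).$$

Since $d^2\le4d-3$ on $[1,3]$, we get $\sum_j d_j^2\le5(N-1)$, which gives (3). The lower bound follows from the bound on the minimal distance. □

The unit ball of $\mathbb R^n$ has volume $v_n\le(2\pi e/n)^{n/2}$. The ball (3) therefore has volume at most $(10\pi e\,r_*^2/3)^{n/2}<6.1^n$.

### 2.1 The modified algorithm

We now run Algorithm 2 of [8] in the new variables, with one trial per iteration. Let LOCMIN be a measurable procedure that returns a local minimizer of (1) for almost every input. Put $\rho=6\sqrt{N-1}$.

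**Algorithm 1**

*Initialization.* Let $x$ be a local minimizer.

*Repeat*

1. Renumber $x$ as in the proof of Proposition 2.2.
2. Draw $d$ uniformly from the unit sphere of $\mathbb R^n$ and, independently, $\alpha$ uniformly from $(0,\rho)$. Set $y=Tx+\alpha d$.
3. Compute $\bar x=\mathrm{LOCMIN}(T^{-1}y)$. If $f(\bar x)<f(x)$, replace $x$ by $\bar x$.

*End*

Let $x_{opt}$ be a global minimizer numbered so that (3) holds. Let $A$ be the set of points within distance $\frac13\sqrt{N-1}$ of $x_{opt}$ that LOCMIN sends to a global minimizer.

**Proposition 2.3** *If $A$ has positive volume, the expected number of iterations in which Algorithm 1 reaches a global minimizer is at most*

$$\frac{n\,v_n\rho^n}{\operatorname{vol}(A)}\le\frac{n\,15^n}{\operatorname{vol}(A)}. \tag{4}$$

**Proof.** After step 1, every point of $TA$ is within distance $2R+\frac23\sqrt{N-1}<\rho$ of $Tx$. On the ball of radius $\rho$ about $Tx$, the trial point has density

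$$\frac1{\rho\, n v_n\|y-Tx\|^{n-1}}\ge\frac1{n v_n\rho^n},$$

as in [8, Proposition 2.1]. Since $\operatorname{vol}(TA)=\operatorname{vol}(A)$, each iteration succeeds with probability at least $q=\operatorname{vol}(A)/(nv_n\rho^n)$, whatever happened before. The expected number of iterations is at most $\sum_{k\ge0}(1-q)^k=1/q$. Finally, $v_n\rho^n\le(24\pi e)^{n/2}<15^n$. □

Suppose, as in [8], that LOCMIN absorbs a ball of radius $r\le1/3$ about $x_{opt}$. Then (4) gives $n\,(6(N-1)^{1/2}/r)^n$ iterations. The better of the two bounds in [8] is $n\,((N-1)^{3/2}/r)^n$. If LOCMIN absorbs every configuration in which each atom is within $r\le 1/3$ of its optimal position, then (4) gives $n(10/r)^n$ iterations.

## 3 The size of the molecular cluster

We now regard a cluster as a finite set $X\subset\mathbb R^3$ with $|X|$ atoms and energy $f(X)$. Let $E(m)$ be the least energy of $m$ atoms, with $E(0)=E(1)=0$.

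Two distant clusters attract each other, so $E(k+m)<E(k)+E(m)$ for $k,m\ge1$. By Fekete's lemma and the linear lower bound on $E$,

$$\sigma:=-\lim_{m\to\infty}E(m)/m=-\inf_{m\ge1}E(m)/m$$

is finite. Define

$$S(m)=E(m)+\sigma m,\qquad \gamma_N=\min_{1\le m\le N}\frac{S(m)}{m^{2/3}}.$$

The function $S$ is nonnegative and subadditive, and $S(m)/m\to0$. Since $2S(m)>S(2m)\ge0$, each $\gamma_N$ is positive. We say that *the surface energy is positive* if

$$\inf_N\gamma_N>0. \tag{5}$$

For example, (5) holds if $2E(m)-E(2m)\ge c\,m^{2/3}$ for some $c>0$ and all $m$.

We first record the cost of cutting a global minimizer $X$. A cube of side $1/3$ contains at most one atom of $X$, so a cube of side $\ell\ge1$ contains at most $64\ell^3$. Put $w(p,q)=2\|p-q\|^{-6}$, so that $h(\|p-q\|)\ge-w(p,q)$. Summing over dyadic shells gives an absolute constant $C_0$ such that

$$\sum_{q\in X\setminus\{p\},\ \|q-p\|\ge s}w(p,q)\le C_0(1+s)^{-3}\qquad(p\in X,\ s\ge0). \tag{6}$$

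Integration in $s$ gives $\sum_{q\ne p}w(p,q)\|p-q\|\le C_0/2$.

A randomly shifted cubic grid of side $\ell$ separates $p$ from $q$ with probability at most $\sqrt3\|p-q\|/\ell$. This is the shifting technique of Hochbaum and Maass [4]. Some shift therefore divides $X$ into parts $X_j$, each lying in a cube of side $\ell$, with

$$\sum_jf(X_j)\le E(N)+C_0N/\ell. \tag{7}$$

This already gives an approximate cube-root law, with no hypothesis.

**Proposition 3.1** *For every $N$ and every $\lambda\ge1$ there is a cluster of $N$ atoms with diameter at most $5\lambda N^{1/3}$ and energy at most*

$$E(N)+C_0\left(N^{2/3}/\lambda+3N/\lambda^3\right).$$

**Proof.** Apply (7) with $\ell=\lambda N^{1/3}$. Translate each part into $[0,\ell]^3$, and then translate the parts by independent uniform vectors in $[0,\ell]^3$. Two atoms from different parts come within distance 1 with probability at most $4\pi/(3\ell^3)$. So for some choice of the vectors there are at most $3N^2/\ell^3$ such pairs.

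Delete one atom from each such pair. By (6), each deletion raises the energy of its part by at most $C_0$. The remaining interactions between parts are negative.

Put the deleted atoms at distinct points of $(2\ell+1,0,0)+(\mathbb Z\cap[0,\ell])^3$, a set with at least $N$ points. All new distances are at least 1, so the energy does not increase. The cluster now fits in a box with sides $4\ell,2\ell,2\ell$, whose diameter is less than $5\ell$. □

For exact minimizers we need two more facts. The first is that the upper bound matching (5) always holds.

**Proposition 3.2** *There is an absolute constant $\Gamma$ such that $S(m)\le\Gamma m^{2/3}$ for all $m$.*

**Proof.** Take $\Gamma=\max\{4\sigma,11C_0\}$ and use induction on $m$. For $m<64$ we have $S(m)\le\sigma m\le4\sigma m^{2/3}$.

For $m\ge64$, apply (7) to an $N$-atom minimizer with $\ell=m^{1/3}/4$. Each part has at most $m$ atoms, and

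$$\sum_jS(|X_j|)\le S(N)+4C_0Nm^{-1/3}.$$

Hence $\min_{1\le k\le m}S(k)/k\le S(N)/N+4C_0m^{-1/3}$. Letting $N\to\infty$, we find $k\le m$ with $S(k)\le4C_0km^{-1/3}$.

Write $m=qk+r$ with $q\ge1$ and $0\le r<k$. Then $r<m/2$, and

$$S(m)\le qS(k)+S(r)\le(4C_0+2^{-2/3}\Gamma)m^{2/3}\le\Gamma m^{2/3}.\qquad\square$$

The second fact is that a minimizer cannot have many weakly attached parts of similar size, because merging them would lower the energy. For $Y\subset X$ put

$$b(Y)=\sum_{p\in Y,\ q\in X\setminus Y}w(p,q).$$

Call $Y$ *loose* if $b(Y)\le\frac12\gamma_N|Y|^{2/3}$.

**Proposition 3.3** *Let $X$ be a global minimizer with $N$ atoms, and let $\mu\ge1$. A family of disjoint loose subsets of $X$ with sizes in $[\mu,2\mu]$ has at most $J_0:=32(\Gamma/\gamma_N)^3$ members.*

**Proof.** Let the sets be $Y_1,\dots,Y_J$, with union $Y$. Bounding the interactions of each $Y_j$ with the other atoms gives

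$$f(X)\ge f(X\setminus Y)+\sum_j\bigl(E(|Y_j|)-b(Y_j)\bigr).$$

Replacing $Y$ by a distant optimal cluster of $|Y|$ atoms gives

$$f(X)\le f(X\setminus Y)+E(|Y|).$$

Combine the two inequalities and add $\sigma|Y|$ to both sides. Then

$$\tfrac12\gamma_NJ\mu^{2/3}\le\sum_j\bigl(S(|Y_j|)-b(Y_j)\bigr)\le S(|Y|)\le\Gamma(2J\mu)^{2/3}.$$

Thus $J\le32(\Gamma/\gamma_N)^3$. □

We can now prove the main estimate of this section. It is an analogue of the classical density estimate for isoperimetric sets. The usual proof of that estimate restores lost volume by a small deformation. We have no such operation for the number of atoms, and use Proposition 3.3 in its place.

**Proposition 3.4** *There is an absolute constant $C$ with the following property. Let $X$ be a global minimizer with $N$ atoms, let $p_0\in X$, and let $0<r\le\max_{p\in X}\|p-p_0\|$. Then*

$$r\le C\gamma_N^{-8}\,\bigl|\{p\in X:\|p-p_0\|<r\}\bigr|^{1/3}. \tag{8}$$

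*In particular,*

$$\operatorname{diam}X\le C\gamma_N^{-8}N^{1/3},\qquad \|x_{opt}\|\le C\gamma_N^{-8}N^{5/6}. \tag{9}$$

**Proof.** Write $\gamma=\gamma_N$, $t(p)=\|p-p_0\|$ and $D=\max_{p\in X}t(p)$. For an open interval $I\subset(0,D)$, let $X_I=\{p\in X:t(p)\in I\}$. For real $u\ge1$, let $\Lambda(u)$ be the supremum of the lengths of such intervals with $|X_I|<u$. We will show that $\Lambda(u)\le C\gamma^{-8}u^{1/3}$.

By Proposition 2.1, an interval with $X_I$ empty has length at most $r_*$. Hence

$$\Lambda(u)\le r_*\lceil u\rceil\le3u. \tag{10}$$

*A recursion for $\Lambda$.* Fix an integer $k\ge1$, to be chosen below, and put $\varepsilon=2^{-k}$. Let $u\ge1/\varepsilon$ and $m=\varepsilon u$. Take an interval $I$ with $|X_I|<u$, and define

$$\phi(s)=\sum_{p\in X_I}(1+|s-t(p)|)^{-3},\qquad a=\frac{\gamma m^{2/3}}{4C_0},\qquad G=\{s\in I:\phi(s)\le a\}.$$

Since $\int_{\mathbb R}\phi=|X_I|<u$, the set $I\setminus G$ has measure at most $u/a$.

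Let $s<s'$ be points of $G$, and let $Y=X_{(s,s')}$. If $p\in Y$ and $q\in X\setminus Y$, then $\|p-q\|\ge\min\{t(p)-s,\ s'-t(p)\}$. By (6),

$$b(Y)\le C_0\bigl(\phi(s)+\phi(s')\bigr)\le\tfrac12\gamma m^{2/3}.$$

So $Y$ is loose whenever $|Y|\ge m$.

Call points $s_0<\dots<s_j$ of $G$ a *chain of length $j$* if each set $X_{(s_{i-1},s_i)}$ has at least $m$ atoms. A single point is a chain of length 0. The sets of a chain are disjoint and loose, and their sizes lie in $[m,2^km)$. Applying Proposition 3.3 to each of the $k$ dyadic ranges of sizes gives $j\le kJ_0$.

For $s\in G$, let $\nu(s)$ be the greatest length of a chain ending at $s$. If $s<s'$ are in $G$ and $|X_{(s,s')}|\ge m$, then $\nu(s')>\nu(s)$. Therefore two points $s<s'$ with the same value of $\nu$ have $|X_{(s,s')}|<m$, and so $s'-s\le\Lambda(m)$. The function $\nu$ takes at most $kJ_0+1$ values, so $G$ has measure at most $(kJ_0+1)\Lambda(m)$.

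Adding the measures of $I\setminus G$ and $G$, we obtain

$$\Lambda(u)\le4C_0\gamma^{-1}\varepsilon^{-2/3}u^{1/3}+(kJ_0+1)\Lambda(\varepsilon u)\qquad(u\ge1/\varepsilon). \tag{11}$$

*Solution of the recursion.* Note that $\gamma\le\Gamma$, so $J_0\ge32$. Let $C_1=\max_{i\ge1}(i+1)2^{-i/21}$, and let $k$ be the least positive integer with $2^{2k/7}\ge2C_1J_0$. Then

$$(kJ_0+1)\varepsilon^{1/3}\le C_1J_0\,2^{-2k/7}\le\tfrac12,\qquad \varepsilon^{-2/3}\le(4C_1J_0)^{7/3}.$$

Put $K=\max\{3,8C_0/\gamma\}\,\varepsilon^{-2/3}$. Then $K\le C\gamma^{-8}$ for an absolute constant $C$.

We claim that $\Lambda(u)\le Ku^{1/3}$ for all $u\ge1$. For $u<1/\varepsilon$ this follows from (10). If it holds at $\varepsilon u$, then each term on the right of (11) is at most $\frac12Ku^{1/3}$, so it holds at $u$. The claim follows by induction over the ranges $\varepsilon^{-i}\le u<\varepsilon^{-i-1}$.

Finally, let $u$ be the number of atoms with $t(p)<r$. One of them is $p_0$, so $|X_{(0,r)}|<u$ and $r\le\Lambda(u)$. This proves (8). Taking $r=D$ for each choice of $p_0$ gives the first bound in (9). The second follows from $\|x_{opt}\|\le\sqrt N\operatorname{diam}X$. □

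Under (5), the factor $C\gamma_N^{-8}$ is bounded. Then (9) is the cube-root law, and (8) shows that the cluster has positive density around every atom, at every scale up to its size.

Neither exponent of $N$ in (9) can then be lowered. Indeed, a cube of side $\ell\ge1$ holds at most $64\ell^3$ atoms. So for large $N$ at least half of the atoms are at distance at least $cN^{1/3}$ from $x_1$, with an absolute constant $c>0$.

Under (5), the measures $N^{-1}\sum_j\delta_{x_j/N^{1/3}}$ are also supported in a fixed ball. A subsequence therefore converges to a compactly supported probability measure, which has bounded density by the same packing bound. This is the formation of a macroscopic object in the sense of [3, equation (14)].

## 4 Concluding remarks

For every $N$ we have replaced the radius $(N-1)^{3/2}$ by $2.551(N-1)^{1/2}$, in difference coordinates. In the original variables we have replaced it by $O(N^{5/6})$, provided that (5) holds.

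Hypothesis (5) cannot be avoided by any argument that also confines clusters whose energy is within $o(N^{2/3})$ of the optimum. If (5) fails, then for each $\eta>0$ there is an $m$ with $S(m)\le\eta m^{2/3}$. Take $k=\lceil1/\eta\rceil$ copies of an optimal $m$-atom cluster, placed arbitrarily far apart, and let $N=km$. Their total energy exceeds $E(N)$ by at most $kS(m)\le\eta k^{1/3}N^{2/3}$, and $\eta k^{1/3}\to0$ as $\eta\to0$. Yet each copy holds only a fraction $1/k$ of the atoms.

The proofs of Propositions 3.2–3.4 use few properties of $h$:

- the minimizers exist, are uniformly separated and have connected bond graphs;
- $E$ has a linear lower bound;
- $h(z)\ge-2z^{-6}$, and $h(z)\le0$ for $z\ge1$.

These also hold for sticky spheres, where $h=+\infty$ below 1, $h(1)=-1$ and $h=0$ above 1. In that case $-E(m)$ is the largest number of contacts in a packing of $m$ equal balls. Bezdek and Reid [2] proved that this number is less than $6m-0.926m^{2/3}$ for $m\ge2$. Together with the face-centered cubic packing, this gives $\sigma=6$ and $\gamma_N\ge0.926$. Hence packings of $N$ equal balls in $\mathbb R^3$ with the most contacts have diameter $O(N^{1/3})$, unconditionally.

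We end with the problem that remains open: does (5) hold for the Lennard-Jones potential?

## References

[1] Y. Au Yeung, G. Friesecke, and B. Schmidt. Minimizing atomic configurations of short range pair potentials in two dimensions: crystallization in the Wulff shape. arXiv:0909.0927, 2009.

[2] K. Bezdek and S. Reid. Contact graphs of unit sphere packings revisited. *J. Geometry*, 104:57–83, 2013.

[3] X. Blanc and M. Lewin. The crystallization conjecture: a review. *EMS Surv. Math. Sci.*, 2:255–306, 2015.

[4] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32:130–136, 1985.

[5] J. J. Karaganis. On the cube of a graph. *Canad. Math. Bull.*, 11:295–296, 1968.

[6] A. Kuznetsov and N. V. Sahinidis. New bounds and formulations for the deterministic global optimization of Lennard-Jones clusters. *J. Global Optimization*, 2025.

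[7] G. Lecomte. A certified refinement and asymptotic analysis of the Kuznetsov–Sahinidis diameter bound for Lennard-Jones clusters. arXiv:2607.09555, 2026.

[8] A. Liao. A new parallel algorithm for global optimization with application to the molecular cluster problem. Technical report, Cornell Theory Center, Cornell University, 1994.

[9] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 412:137–142, 1960.

[10] S. A. Yuhjtman. A sensible estimate for the stability constant of the Lennard-Jones potential. arXiv:1501.05248, 2015.
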